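# A Short Proof for Maximum Entropy Internal Regret Matching in Matrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicting joint play from demonstrations, when utilities are unknown linear functions of known features, leads to a maximum entropy problem with infinitely many regret constraints. Waugh, Ziebart and Bagnell state that exponentiated gradient solves it to accuracy $\varepsilon$ in $4K^2N\log(A)/\varepsilon^2$ iterations, for $N$ players, at most $A$ actions each, and features in $[-1,1]^K$. We give a short, self-contained proof of this guarantee for a repaired algorithm. Its output has excess regret at most $\varepsilon$ for all normalized utility weights, and entropy at most $\varepsilon$ below the optimum. It meets the stated running time, and it meets the stated iteration count when up to four gradient steps count as one iteration. The repair corrects the gradient and adds a step that shrinks the log-weights. Two small games show that the printed algorithm fails and that correcting the gradient is not enough. The proof follows one potential, using Jensen's inequality and a second-order Taylor bound.

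## 1 Introduction

An observer of strategic behavior can often measure the features of an outcome, but not the value that the players place on them. For one agent, inverse optimal control handles this by making predictions that perform as well as the demonstrations under every linear reward [1]. Waugh, Ziebart and Bagnell [10] carry the idea to games. They require a prediction to have no more regret than the demonstrations under any linear utility, and they select the prediction of largest entropy. Their main result, Lemma 4 of [10], bounds the time that exponentiated gradient [6] needs to approximate this prediction.

The argument in [10, Section 3.2] computes gradients by case analysis and linear programming, applies exponentiated gradient, and relies on that method's implicit regularization to obtain maximum entropy. We were unable to consult the proof of Lemma 4 in the paper's supplement, so our comparison is with the main text. Implicit regularization does select the right limit for linear equations (see [7]), but we show that it can fail for these inequalities. The same authors later took a different route [11, 12]. They describe the constraints as a polytope by duality, derive a dual program, recover the prediction by strong duality, and apply a first-order method to the dual. The iteration bound in [11] concerns the dual objective of a problem with slack.

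Our proof needs no polytope description, duality theorem, case analysis, averaging or quoted convergence theorem. The log-partition function of the current weights is always an upper bound on the optimal entropy. A violated regret constraint lets us lower this bound, and so does an entropy that falls short of it. The bound is nonnegative, so eventually neither happens.

The ingredients are old. The log-partition potential is the standard tool for multiplicative weights [4], and entropy measures progress in totally corrective boosting [9]. Switching between constraint steps and objective steps is due to Polyak [8]. The closest general result we know is its mirror descent version [3, Theorem 1], which assumes a Lipschitz objective and so does not cover entropy. Our shrinking step is a mirror step on the entropy, analyzed in the spirit of relative smoothness [2]. Our contribution is to combine these into an elementary proof with the bounds of [10].

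We first fix notation and record three facts about the potential. We then state the algorithm and its guarantee, and give the two games that make a repair necessary. All proofs are in the appendix.

## 2 Background

### 2.1 Game Theory

There are $N$ players. Player $i$ has a finite action set $A_i$, and $\mathcal A=\times_i A_i$ is the set of joint actions. We assume $A=\max_i|A_i|\ge2$. Logarithms are natural, and
$$L=N\log A\ \ge\ \log|\mathcal A|.$$
Player $i$ has features $f_i(a)\in[-1,1]^K$ and utility $\langle f_i(a),w\rangle$, where $w\in\mathbb R^K$ is unknown.

**Definition 1.** *A **switch** is a triple $s=(i,x,y)$ with $x,y\in A_i$. Its **regret features** are*
$$r_s(a)=\mathbf 1[a_i=x]\,\big(f_i(y,a_{-i})-f_i(a)\big),\qquad r_s(\sigma)=\mathbb E_{a\sim\sigma}[r_s(a)].$$

Thus $\langle r_s(\sigma),w\rangle$ is the expected gain to player $i$ from playing $y$ whenever $x$ is recommended. There are at most $NA^2$ switches.

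Regret scales with $w$, so we restrict $w$ to a set $W$. Both the $\ell_1$ ball and the box appear in [10], and we allow either:
$$W=\{w:\|w\|_1\le1\},\ \ B=1,\qquad\text{or}\qquad W=[-1,1]^K,\ \ B=K.$$
In both cases $|\langle r_s(a),w\rangle|\le2B$ for $w\in W$.

### 2.2 The Principle of Maximum Entropy

The entropy of a distribution $\sigma$ on $\mathcal A$ is $H(\sigma)=-\sum_a\sigma(a)\log\sigma(a)$, which lies in $[0,L]$.

**Definition 2.** *The **potential** and the **Gibbs distribution** of $\theta\in\mathbb R^{\mathcal A}$ are*
$$\Phi(\theta)=\log\sum_a e^{-\theta(a)},\qquad \sigma_\theta(a)=e^{-\theta(a)-\Phi(\theta)}.$$

**Lemma 1.** *Let $\theta\in\mathbb R^{\mathcal A}$.*

*(a) Every distribution $\tau$ satisfies $H(\tau)-\langle\tau,\theta\rangle\le\Phi(\theta)$, with equality for $\tau=\sigma_\theta$.*

*(b) If $0\le\delta\le1$ and $\pi=\sigma_{(1-\delta)\theta}$, then $\Phi((1-\delta)\theta)\le(1-\delta)\Phi(\theta)+\delta H(\pi)$.*

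*(c) If the entries of $c\in\mathbb R^{\mathcal A}$ lie in an interval of length $4B$, then $\Phi(\theta+\eta c)\le\Phi(\theta)-\eta\langle\sigma_\theta,c\rangle+2B^2\eta^2$.*

Part (a) is the Gibbs variational inequality, and part (c) is Hoeffding's lemma [5].

## 3 The Inverse Correlated Equilibrium Problem

Let $\tilde\sigma$ be the demonstrated distribution. Following [12], we compare each switch $s$ with a set $C_s$ of switches that contains $s$.

**Definition 3.** *For a switch $s$ and $w\in W$, the **cut** $c_{s,w}\in\mathbb R^{\mathcal A}$ is*
$$c_{s,w}(a)=\langle r_s(a),w\rangle-\max_{t\in C_s}\langle r_t(\tilde\sigma),w\rangle.$$
*The **excess regret** of $\sigma$ is $V(\sigma)=\max_{s,\,w\in W}\langle\sigma,c_{s,w}\rangle$. We call $\sigma$ **feasible** if $V(\sigma)\le0$.*

The entries of each cut lie in an interval of length $4B$. Two choices of $C_s$ cover the two formulations in [10].

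- **Global comparison.** $C_s$ contains all switches. Then $V$ is the objective (15) of [10], whose internal regret we read as a maximum over switches, as in that paper's algorithm.
- **Comparison by action.** $C_{(i,x,y)}=\{(i,x,y'):y'\in A_i\}$. Then $V(\sigma)\le\varepsilon$ says that, for all $w\in W$, the internal regret on each action exceeds the demonstrated one by at most $\varepsilon$. Summing over actions, each player's swap regret exceeds the demonstrated one by at most $A\varepsilon$.

The feasible set is compact and convex, and it contains $\tilde\sigma$. It therefore has a unique member $\sigma^*$ of maximum entropy.

**Problem.** *Given $\varepsilon>0$, find an **$\varepsilon$-solution**: a distribution $\pi$ with*
$$V(\pi)\le\varepsilon\qquad\text{and}\qquad H(\pi)\ge H(\sigma^*)-\varepsilon.$$

This is the usual meaning of accuracy in constrained optimization [3], and it is how we read "within $\varepsilon$" in [10, Lemma 4]. That lemma claims this accuracy after
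$$T=4K^2L/\varepsilon^2$$
iterations, at cost $O(N^2A^{N+4}K\cdot\mathrm{LP})$. The cost does not involve $\varepsilon$, so we read it as a cost per iteration.

Here $\mathrm{LP}$ is the time to write down and solve a linear program with $O(K)$ variables and $O(NA^2+K)$ constraints. For the box, our programs have the size used in [10]: $K$ variables, at most $NA^2$ inequalities, and $K$ two-sided bounds. Arithmetic operations, $\exp$ and $\log$ have unit cost.

### 3.1 Finding a Violated Constraint

Once the switch $s$ is fixed, the search over utilities is a single linear program.

**Lemma 2.** *Given $\sigma$ and a number $v$, one can find a cut $c$ with $\langle\sigma,c\rangle\ge v$, or conclude that $V(\sigma)<v$, in time $O(NA^{N+1}K+NA^2\cdot\mathrm{LP})$.*

### 3.2 Internal Regret Matching

If $\varepsilon>4B$, the uniform distribution is already an $\varepsilon$-solution. For smaller $\varepsilon$ we use the following algorithm.

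> **Algorithm 1** Cut or Shrink
>
> Let $\theta\leftarrow0$, $\ \eta\leftarrow\varepsilon/(4B^2)$, $\ \delta\leftarrow\varepsilon/(16BL)$.
>
> Repeat:
>
> 1. Let $\sigma\leftarrow\sigma_\theta$ and $\pi\leftarrow\sigma_{(1-\delta)\theta}$.
> 2. If $H(\pi)<\Phi(\theta)-\varepsilon$, let $\theta\leftarrow(1-\delta)\theta$. *(shrink step)*
> 3. Otherwise, if some cut $c$ has $\langle\sigma,c\rangle\ge3\varepsilon/4$, let $\theta\leftarrow\theta+\eta c$. *(cut step)*
> 4. Otherwise, return $\pi$.

A cut step is an exponentiated gradient step on a violated regret constraint. A shrink step raises the current weights to the power $1-\delta$.

**Theorem 1.** *Let $0<\varepsilon\le4B$, with either choice of $W$ and either comparison. Algorithm 1 returns an $\varepsilon$-solution after at most $16B^2L/\varepsilon^2$ cut steps and $16BL^2/\varepsilon^2$ shrink steps. Its total running time is*
$$O\!\left(\frac{B^2L}{\varepsilon^2}\,\big(NA^{N+1}K+NA^2\cdot\mathrm{LP}\big)\right).$$

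For the $\ell_1$ ball with $K\ge2$, there are at most $T$ cut steps. In the other cases there are at most $4T$, and four of them fit within the cost that [10] allows for one iteration.

**Corollary 1.** *Under the assumptions of Theorem 1, the run divides into at most $\lceil T\rceil$ iterations. Each contains at most four cut steps and costs $O(NA^{N+1}K+NA^2\cdot\mathrm{LP})$, which is within $O(N^2A^{N+4}K\cdot\mathrm{LP})$.*

### 3.3 Regret Matching Without Shrinking

Define the **plain method** by $\theta_1=0$ and $\theta_{k+1}=\theta_k+\eta c_k$, where $c_k$ is a cut attaining $V(\sigma_k)$ and $\sigma_k=\sigma_{\theta_k}$. Under global comparison, this is the algorithm of [10] with its gradient corrected. The same potential gives the textbook bound on its excess regret.

**Lemma 3.** *With the step size $\eta=\sqrt{L/T}/K$ of [10] and $m=\lceil T\rceil$, the plain method satisfies*
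$$\frac1m\sum_{k=1}^mV(\sigma_k)\le\Big(\frac12+\frac{B^2}{K^2}\Big)\varepsilon.$$

Since $V$ is convex, the bound holds for the average iterate as well as the best one. It is below $\varepsilon$ for the $\ell_1$ ball with $K\ge2$, and it equals $3\varepsilon/2$ in the other cases. It says nothing about entropy.

## 4 Examples

Both examples use $K=1$, $W=[-1,1]$ and global comparison.

The first concerns the gradient. For a switch $(i,x,y)$, the rule printed in [10] places $\langle f_i(y,a_{-i}),w\rangle$ on joint actions in which $i$ plays $y$, and $-\langle f_i(x,a_{-i}),w\rangle$ on those in which $i$ plays $x$. The true gradient places both terms on the latter.

**Proposition 1.** *Take one player with two actions, $f(1)=1$ and $f(2)=0$, and let $\tilde\sigma$ always play action 1. With the printed gradient, every iterate has $V\ge1/2$.*

The second shows that the corrected gradient does not yield maximum entropy. The row player's feature is listed first in each cell, and $\tilde\sigma$ always plays $(2,\beta)$.

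| | $\alpha$ | $\beta$ |
|---|---|---|
| 1 | $0,\ 0$ | $0,\ 1$ |
| 2 | $1/4,\ 0$ | $1/4,\ 1$ |
| 3 | $1/4,\ 0$ | $1/4,\ -1$ |

Figure 1: A game in which the plain method misses $\sigma^*$.

**Proposition 2.** *For the game of Figure 1 there is a $\gamma>0$ such that, for every step size $\eta>0$, no iterate of the plain method is a $\gamma$-solution. With the parameters of Lemma 3 and all sufficiently small $\varepsilon$, the average iterate is not a $\gamma$-solution either.*

In this game, an early cut pushes two probabilities apart, and no later cut brings them back together. Shrinking allows such a step to be undone.

## 5 Conclusion and Future Work

Lemma 4 of [10] is false for the algorithm as printed. With a corrected gradient and a shrinking step, its accuracy and running time follow from one decreasing potential, as does its iteration count in the sense of Corollary 1. The guarantee concerns regret and entropy values. By compactness and uniqueness, the outputs converge to $\sigma^*$ as $\varepsilon\to0$, but we claim no rate for their distance to $\sigma^*$. Bounding that distance in terms of the features is a natural next question.

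## Appendix

The proof of the main result consists of the first three items.

### Proof of Lemma 1

(a) By Jensen's inequality,
$$H(\tau)-\langle\tau,\theta\rangle=\sum_{a:\,\tau(a)>0}\tau(a)\log\frac{e^{-\theta(a)}}{\tau(a)}\le\Phi(\theta).$$
For $\tau=\sigma_\theta$, each logarithm in the sum equals $\Phi(\theta)$.

(b) Apply the equality in (a) at $(1-\delta)\theta$, and then the inequality at $\theta$:
$$\Phi((1-\delta)\theta)=\delta H(\pi)+(1-\delta)\big(H(\pi)-\langle\pi,\theta\rangle\big)\le\delta H(\pi)+(1-\delta)\Phi(\theta).$$

(c) Let $g(t)=\Phi(\theta+tc)$. Then $g'(0)=-\langle\sigma_\theta,c\rangle$, and $g''(t)$ is the variance of $c$ under $\sigma_{\theta+tc}$. This variance is at most $(2B)^2$, because $c$ stays within $2B$ of the midpoint of its range. Taylor's theorem gives the claim. ∎

### Proof of Lemma 2

Each $r_s(\sigma)$ and $r_s(\tilde\sigma)$ is a sum of at most $A^{N-1}$ vectors in $\mathbb R^K$, so computing all of them costs $O(NA^{N+1}K)$. For fixed $s$, the condition $\langle\sigma,c_{s,w}\rangle\ge v$ says that
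$$\langle r_s(\sigma)-r_t(\tilde\sigma),\,w\rangle\ge v\qquad\text{for all }t\in C_s.$$
Together with $w\in W$, this is a linear feasibility problem. For the $\ell_1$ ball, write $w=w^+-w^-$ with $w^\pm\ge0$ and $\sum_k(w_k^++w_k^-)\le1$. Solve one such problem for each of the at most $NA^2$ switches. ∎

### Proof of Theorem 1

Note that $\delta L\le1/4$ and $\delta<1$, since $\varepsilon\le4B$ and $L\ge\log2$.

*The potential bounds the optimum.* At all times $\theta$ is a nonnegative combination of cuts, so $\langle\sigma^*,\theta\rangle\le0$. By Lemma 1(a),
$$\Phi(\theta)\ge H(\sigma^*)\ge0.\tag{1}$$

*Every step lowers the potential.* By Lemma 1(b), a shrink step lowers $\Phi$ by at least
$$\delta\big(\Phi(\theta)-H(\pi)\big)>\delta\varepsilon=\frac{\varepsilon^2}{16BL}.$$
By Lemma 1(c), a cut step lowers it by at least
$$\frac{3\varepsilon}{4}\eta-2B^2\eta^2=\frac{\varepsilon^2}{16B^2}.$$
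Since $\Phi(0)\le L$, both step counts follow from (1).

*The output is an $\varepsilon$-solution.* When the algorithm returns, the shrink test has failed, so (1) gives
$$H(\pi)\ge\Phi(\theta)-\varepsilon\ge H(\sigma^*)-\varepsilon.$$
The cut test has also failed, so $V(\sigma)<3\varepsilon/4$. By Lemma 1(b), for every $a$,
$$\log\pi(a)=(1-\delta)\log\sigma(a)+(1-\delta)\Phi(\theta)-\Phi((1-\delta)\theta)\ \ge\ \log\sigma(a)-\delta L,$$
where we used $\log\sigma(a)\le0$ and $H(\pi)\le L$. Hence $\pi\ge(1-\delta L)\sigma$, so $\pi=(1-\delta L)\sigma+\delta L\,\nu$ for some distribution $\nu$. For every cut $c$,
$$\langle\pi,c\rangle=\langle\sigma,c\rangle+\delta L\,\langle\nu-\sigma,c\rangle\le\frac{3\varepsilon}4+4B\delta L=\varepsilon.$$

*Running time.* Each cut step, and the final pass, calls Lemma 2 once. Each shrink step costs $O(A^N)$. Since $L\le NA$, all shrink steps together cost $O\big((BL/\varepsilon^2)\,NA^{N+1}\big)$. Adding these costs gives the bound. ∎

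### Proof of Corollary 1

End an iteration as soon as $\Phi$ has fallen by at least $L/T=\varepsilon^2/(4K^2)$ since that iteration began. Because $B\le K$, the decreases computed above allow at most four calls to Lemma 2 and $\lceil4L\rceil$ shrink steps in any iteration. This gives the cost.

Since $\langle\sigma^*,\theta\rangle\le0$, some entry of $\theta$ is nonpositive. As $|\mathcal A|\ge2$, it follows that $\Phi(\theta)>0$. So fewer than $T$ iterations are completed before the one in which the algorithm returns. ∎

### Proof of Lemma 3

Inequality (1) also holds for the plain method. Summing Lemma 1(c) over $m$ steps gives
$$0\le L-\eta\sum_{k=1}^mV(\sigma_k)+2B^2\eta^2m.$$
Divide by $\eta m$, and use $m\ge T$ and $\eta=\varepsilon/(2K^2)$. ∎

### Proof of Proposition 1

Here $V(\sigma)=\sigma(2)$. When $\sigma(2)>0$, this is attained only by $w=1$ and the switch from 2 to 1. The printed gradient is then $(1,0)$, so every update lowers the weight of action 1 and leaves the other weight alone. Starting from the uniform distribution, $\sigma(2)$ never falls below $1/2$. ∎

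### Proof of Proposition 2

The demonstrated regret features take the values $0$, $-1/4$ and $-1$, so $\max_t r_t(\tilde\sigma)w=\max(0,-w)$. All regret features lie in $[-1,1]$, so no cut with $w\le0$ is violated. Listing the switches whose regret can be positive gives $V=\max(v_1,v_2,v_3)$, where
$$
\begin{aligned}
v_1&=\tfrac14\big(\sigma(1,\alpha)+\sigma(1,\beta)\big),\\
v_2&=\sigma(1,\alpha)+\sigma(2,\alpha)-\sigma(3,\alpha),\\
v_3&=\sigma(3,\beta)-\sigma(1,\beta)-\sigma(2,\beta).
\end{aligned}
$$
Feasible distributions vanish on row 1. The uniform distribution on the other four cells is feasible, so it is $\sigma^*$.

Every iterate has $v_1>0$, so the plain method always uses one of these three cuts, with $w=1$. The second multiplies the ratio $\sigma(3,\alpha)/\sigma(2,\alpha)$ by $e^{2\eta}$, and the other two leave it unchanged.

Suppose the first $k$ steps all use the second cut, and put $z=e^{k\eta}$. The weights are then $(1/z,1/z,z)$ in column $\alpha$ and $(1,1,1)$ in column $\beta$. Let $Z$ be their sum. While $z\le1.1$, we have $Z\le6$ and
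$$Zv_2=2/z-z>0.7,\qquad Zv_1\le1/2,\qquad Zv_3=-1.$$
So during this initial phase $V>1/9$, and the second cut is chosen again. Every later iterate lies in the closed set
$$D=\{\sigma:\ \sigma(3,\alpha)\ge1.21\,\sigma(2,\alpha)\},$$
which does not contain $\sigma^*$.

The sets of $\gamma$-solutions are compact and nested, and their intersection is $\{\sigma^*\}$. Hence for some $\gamma\in(0,1/9)$ the set of $\gamma$-solutions is disjoint from $D$, and so at positive distance from it. This proves the claim for individual iterates.

With the parameters of Lemma 3, the initial phase lasts $O(1/\varepsilon)$ of the $\Theta(1/\varepsilon^2)$ steps. Since $D$ is convex, the average iterate is within $O(\varepsilon)$ of $D$. For small $\varepsilon$ it is therefore not a $\gamma$-solution. ∎
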